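\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ILB}{\mathrm{ILB}}

\title{The APX-hardness of the Traveling Tournament Problem\\ with Given Optimal Itineraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Tournament Problem (TTP-$k$) asks for a double round-robin schedule of minimum total traveling distance in which no team plays more than $k$ consecutive home games or away games. Each team on its own faces a vehicle routing problem, and the sum of the optimal values of these problems is the Independent Lower Bound (ILB). The known proof that TTP-$k$ is APX-hard rests entirely on the hardness of routing. In this paper, we show that for every fixed $k\ge3$, metric TTP-$k$ has no polynomial-time approximation scheme unless P=NP, even if an optimal itinerary of every team is given. Indeed, it is then NP-hard to distinguish instances with optimum $(1+o(1))\ILB$ from instances with optimum at least $(1+k^{-O(1)})\ILB$. We also show that there is an absolute constant $\delta>0$ such that, for every $k\geq3$, some arbitrarily large metric instances have optimum at least $(1+\delta)\ILB$. Hence, the ILB is asymptotically tight for a fixed $k$ only when $k=2$.
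\end{abstract}

\section{Introduction}
The traveling tournament problem (TTP-$k$), introduced in~\cite{ENT01}, is a standard benchmark in sports scheduling; see~\cite{survey} for a recent overview. There are $n$ teams, where $n$ is even. Every team visits every other team once and plays one game on each of $2(n-1)$ days. The total traveling distance is to be minimized under the following rules.

\medskip
\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games of a pair of teams are not on consecutive days.
\item \emph{Direct-traveling}: A team starts at home, moves directly from each venue to the next, and finishes at home.
\item \emph{At-most-$k$}: No team plays $k+1$ consecutive home games or $k+1$ consecutive away games.
\end{itemize}
The distance function $w$ is symmetric and satisfies the triangle inequality. As in~\cite{ZX}, different teams may be at distance zero.

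The problem has two parts. Each team has to choose a route, which is an instance of the $k$-tour cover problem ($k$-TC) with its home as the depot. The routes then have to be fitted into one timetable. Ignoring the second part gives the \emph{Independent Lower Bound} (ILB)~\cite{ENT03}, the sum of the optimal values of the $n$ instances of $k$-TC. Next, we review what is known about the two parts.

For $k=2$, routing is a matching problem, and timetabling is almost free. Although the ILB cannot always be attained~\cite{TW12}, there is always a schedule of weight $(1+O(1/n))\ILB$~\cite{TW12,Imahori,ZX2}. This gives a polynomial-time approximation scheme (PTAS). NP-hardness is known for $k=3$~\cite{TW11}, for fixed $k>3$~\cite{Chatterjee}, and for $k=n-1$~\cite{Bhatt}. APX-hardness was proved for $k=n-1$ by Bendayan \emph{et al.}~\cite{BCC} and for every fixed $k\ge3$ by Zhao and Xiao~\cite{ZX}, both by reductions from routing problems. Every instance constructed in~\cite{ZX} has a schedule of weight $(1+o(1))\ILB$, and the difficulty is only to find a good route for one team. On benchmark instances with $k=3$, the ILB is also reported to be within a few percent of the optimum~\cite{survey}.

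This suggests a converse to the reduction of~\cite{ZX}. If the optimal routes of all teams are given, can they be turned into a nearly optimal schedule? We show that they cannot, unless P=NP.

\begin{theorem}\label{main}
There is an absolute constant $\kappa>0$ such that the following holds for every fixed $k\ge3$. Given an instance $J$ of TTP-$k$ with distances in $\{0,4,6,7,8\}$, together with an optimal itinerary of every team, it is NP-hard to distinguish between
\[
\OPT(J)\le\bigl(1+O(n^{-1/2})\bigr)\ILB(J)\qquad\text{and}\qquad \OPT(J)\ge(1+k^{-\kappa})\ILB(J).
\]
In particular, TTP-$k$ with given optimal itineraries has no PTAS unless P=NP.
\end{theorem}

The next result is unconditional. It shows that the loss caused by timetabling vanishes neither as $n$ grows nor as $k$ grows. We know of no earlier family of instances, for any fixed $k$, on which $\OPT/\ILB$ stays bounded away from $1$.

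\begin{theorem}\label{gap}
There is an absolute constant $\delta>0$ such that, for every $k\ge3$, there are instances $J$ of TTP-$k$ with arbitrarily many teams and $\OPT(J)\ge(1+\delta)\ILB(J)>0$.
\end{theorem}

Table~\ref{overview} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
TTP-$k$ & $k=2$ & fixed $k\ge3$\\
\hline
Approximability & PTAS~\cite{TW12,Imahori,ZX2} & APX-hard~\cite{ZX}\\
With given optimal itineraries & PTAS & APX-hard \textbf{[This Paper]}\\
Worst $\OPT/\ILB$ as $n\to\infty$ & $1$~\cite{TW12,Imahori,ZX2} & at least $1+\delta$ \textbf{[This Paper]}\\
\hline
\end{tabular}
\caption{Routing and timetabling in TTP-$k$.}\label{overview}
\end{table}

Several of our tools come from earlier work. Dummy teams and the organization of a schedule into super-games follow~\cite{ZX}, and the main part of our super-game is due to Hoshino and Kawarabayashi~\cite{HK}. The symmetric two-prover system for 3-coloring is from Feige \emph{et al.}~\cite{FHKS}. Our gadgets are modeled on the classical ones for path factors~\cite{KH} and Hamiltonian cycles~\cite{PS}. The main new step is a conservation law for trips, which forces certain trips to be played at nearly the same time.

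\section{Preliminary}
A \emph{$k$-path packing} of a set of teams is a partition of it into sequences of $k$ teams. A \emph{run} of a team is a maximal sequence of consecutive home games or of consecutive away games. An away run is a \emph{trip}, which we identify with its sequence of hosts, up to reversal. The weight of a trip includes the moves from and to home.

An \emph{itinerary} of a team $x$ is a partition of the other teams into trips of at most $k$ teams. Let $\ILB_x$ be the minimum weight of an itinerary of $x$, so that $\ILB=\sum_x\ILB_x$. The \emph{excess} of an itinerary of $x$ is its weight minus $\ILB_x$. Unless stated otherwise, constants in the $O$-notation may depend on $k$.

\subsection{Runs}
The \emph{deficiency} of a team in a feasible schedule is the sum, over its runs, of $k$ minus the length of the run.

\begin{lemma}\label{runs}
A team that makes at most $(n-1)/k+j$ trips has deficiency at most $2kj+k$. The number of days $t\le 2n-2-k$ on which a team has the same home/away status as on day $t+k$ is at most its deficiency.
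\end{lemma}
\begin{proof}
There are at most $2(n-1)/k+2j+1$ runs, of total length $2(n-1)$. This gives the first statement. Days $t$ and $t+k$ lie in different runs. If they have the same status, then a whole run lies strictly between them. A run of length $i$ does so for at most $k-i$ values of $t$.
\end{proof}

\subsection{The Framework of the Reduction}
Our instance has many \emph{ordinary} teams and a small fraction of \emph{dummy} teams. The two kinds prefer different $k$-path packings of the ordinary teams, and both packings are easy to find. In a schedule close to the ILB, an ordinary team almost always alternates between $k$ home games and $k$ away games, so it has no spare home days. A trip of a dummy team then displaces trips of ordinary teams, and the gaps must be filled by further dummy teams at nearly the same time. There are only a few dummy teams, so this process has to close up on a small set of trips. Such a set encodes a solution of an NP-hard labeling problem.

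Section~\ref{labels} introduces the labeling problem, and Section~\ref{construction} constructs the instance. Sections~\ref{completeness} and~\ref{soundness} prove the two directions of the reduction. Section~\ref{gapsec} proves Theorem~\ref{gap}.

\section{The Balanced Label Cover Problem}\label{labels}
\begin{definition}
A \emph{balanced label system} consists of a multigraph, a label set $\Sigma$, and two maps $\pi_{e,y},\pi_{e,z}$ on $\Sigma$ for each edge $e=yz$, such that $|\pi_{e,y}^{-1}(\xi)|=|\pi_{e,z}^{-1}(\xi)|$ for every value $\xi$. Labels $a$ at $y$ and $a'$ at $z$ \emph{agree} on $e$ if $\pi_{e,y}(a)=\pi_{e,z}(a')$. A labeling of the vertices \emph{satisfies} $e$ if its labels agree on $e$.
\end{definition}

Let $G$ be a 5-regular graph with arbitrarily oriented edges, and let $\tau$ be a positive integer. Put $L=E(G)^\tau$ and $R=V(G)^\tau$. Join $(e_1,\dots,e_\tau)\in L$ and $(v_1,\dots,v_\tau)\in R$ by a \emph{constraint edge} if $v_i\in e_i$ for all $i$. The number of constraint edges is $\mu=2^\tau|L|=5^\tau|R|$.

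A label is a $\tau$-tuple of ordered pairs of distinct colors in $\mathbb Z_3$, so there are $q=6^\tau$ labels. At a vertex of $L$, the $i$th pair colors the tail and the head of $e_i$. At a vertex of $R$, the first entry of the $i$th pair colors $v_i$. Both maps of a constraint edge return the colors of $v_1,\dots,v_\tau$. Their fibers have size $2^\tau$, so the system is balanced.

\begin{lemma}[\cite{FHKS,Raz}; see also {\cite[Section 2]{CKN}}]\label{pcp}
There are absolute constants $0<\varepsilon_0\le1/5$ and $\gamma>0$ with the following properties. Call $G$ \emph{far} if every 3-coloring leaves at least an $\varepsilon_0$ fraction of its edges monochromatic. It is NP-hard to distinguish 3-colorable 5-regular graphs from far ones. If $G$ is far, then for every $\tau$, every labeling satisfies at most $2^{-\gamma\tau}\mu$ constraint edges.
\end{lemma}

By taking disjoint copies, we may assume that $G$ is sufficiently large in terms of $k$. We take $\tau=\lceil C\log k\rceil$, where $C$ is a large absolute constant fixed in Lemma~\ref{sound}.

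We also use expanders (see, e.g.,~\cite{Dinur}). There are absolute constants $d_0,\eta>0$ such that a graph on $L$ of maximum degree at most $d_0$ can be built in polynomial time in which every set $A$ with $|A|\le|L|/2$ has at least $\eta|A|$ neighbors outside $A$. We assume $2^\tau\ge d_0$.

Now we build a balanced label system on a multigraph $H$ of maximum degree $3$, whose vertices we call \emph{nodes}.
\begin{itemize}
\item Replace each $y\in L$ with a tree $Q_y$. It is a complete binary tree with $2^\tau$ leaves, with a path of $d_0$ further nodes attached to its root. We identify $y$ with the root.
\item Replace each $z\in R$ with a full binary tree $Q_z$ with $5^\tau$ leaves and depth at most $3\tau$. All tree edges carry identity maps.
\item Attach the constraint edges, with their maps, to distinct leaves of the binary trees.
\item Attach the expander edges to distinct nodes of the attached paths. They carry constant maps, so any two labels agree on them.
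\end{itemize}
The number of nodes is $\nu\le5\mu$.

\begin{lemma}\label{symmetric}
If $G$ is 3-colorable, then $H$ has $q$ labelings, each satisfying all edges, such that every node receives every label exactly once.
\end{lemma}
\begin{proof}
Let $\chi$ be a proper coloring, and let $(\zeta_1,\dots,\zeta_\tau)$ be one of the $q$ tuples of permutations of $\mathbb Z_3$. For $y\in L$, label all of $Q_y$ with the pairs $(\zeta_i(\chi(\mathrm{tail}\,e_i)),\zeta_i(\chi(\mathrm{head}\,e_i)))$. For $z\in R$, label all of $Q_z$ with the pairs $(\zeta_i(\chi(v_i)),\zeta_i(\chi(v_i)+1))$. All edges are satisfied. Exactly one permutation maps a given pair of distinct colors to another given pair, so each label occurs once at each node.
\end{proof}

\section{The Construction of the Instance}\label{construction}
First, we make the label system bipartite and $k$-regular. Take two copies $y^+,y^-$ of each node $y$. Replace each edge $yz$ with $y^+z^-$ and $y^-z^+$, keeping its maps, and add $k-\deg_H(y)$ parallel edges $y^+y^-$ with identity maps. Call the result $B$, and its sides $V^+$ and $V^-$. The labelings of Lemma~\ref{symmetric} extend to $B$.

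\subsection{The teams and the distances}
We define the set $U$ of ordinary teams together with a graph $\Gamma$ on it.

\textbf{Ports.} For each edge $e=uv$ of $B$ and each value $\xi$ of its maps, the \emph{port} $Z_{e,\xi}$ is a set of $|\pi_{e,u}^{-1}(\xi)|$ pairwise non-adjacent teams.

\textbf{Gadgets.} For each vertex $u$ of $B$ and each label $a$, there is a \emph{gadget} $(u,a)$ with $k^2$ \emph{private} teams. Let $e_1,\dots,e_k$ be the edges at $u$. The gadget consists of a \emph{central path} $c_1\cdots c_k$ and $k$ paths $p_{i,1}\cdots p_{i,k-1}$, called \emph{arms}. Team $p_{i,1}$ is adjacent to $c_i$, and $p_{i,k-1}$ is adjacent to all teams of the port $Z_{e_i,\pi_{e_i,u}(a)}$. The \emph{inner path} of arm $i$ is $c_ip_{i,1}\cdots p_{i,k-1}$. An \emph{outer path} of arm $i$ is $p_{i,1}\cdots p_{i,k-1}z$, where $z$ is in that port.

A port with $r$ teams is adjacent to $r$ arms from $V^+$ and $r$ arms from $V^-$. The maximum degree of $\Gamma$ is at most $2q$, and $|U|=qm$, where $m=k\nu(2k+1)\le15k^2\mu$.

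\textbf{Modes.} In \emph{mode} $\sigma\in\{+,-\}$, the gadgets at vertices of $V^\sigma$ are \emph{open} and the others are \emph{closed}. The \emph{canonical cover} of a closed gadget consists of its $k$ inner paths. That of an open gadget consists of its central path and one outer path for each arm. By the count above, the canonical covers can be chosen to form a $k$-path packing of $U$, called a \emph{$\sigma$-packing}. The ends of its paths are the \emph{$\sigma$-terminals}. They are
\begin{itemize}
\item all teams in ports;
\item the teams $c_1$, $c_k$ and all $p_{i,1}$ in open gadgets;
\item all teams $c_i$ and $p_{i,k-1}$ in closed gadgets.
\end{itemize}
Put $\psi^\sigma(v)=0$ if $v$ is a $\sigma$-terminal, and $\psi^\sigma(v)=1$ otherwise.

\textbf{Dummy teams.} Let $s$ be the least integer with $M:=4ks^2\ge m$, so $M-m=O(\sqrt m)$. Add a set $D$ of dummy teams so that the total number of teams is $n=(q+2)M$. Then $|D|$ is a multiple of $k$, and $2M\le|D|\le3m$ since $G$ is large.

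The instance $J$ has the following distances between different teams:
\[
w(x,v)=\begin{cases}
4 & \text{if } xv\in E(\Gamma),\\
6+\psi^-(x)+\psi^-(v) & \text{if } x,v\in U \text{ and } xv\notin E(\Gamma),\\
6+\psi^+(v) & \text{if } x\in D \text{ and } v\in U,\\
0 & \text{if } x,v\in D.
\end{cases}
\]
The dummy teams share one position and all other distances lie in $[4,8]$, so the triangle inequality holds. We have $\ILB\le16n^2$, as a team may visit each opponent separately. We also have $\ILB=\Omega(n^2)$, as $|U|\ge n/2$ and each move to an ordinary team costs at least $4$.

\subsection{The optimal itineraries}
The mode of a team $x$ is $\sigma(x)=+$ if $x\in D$, and $\sigma(x)=-$ if $x\in U$. A trip of $x$ is \emph{perfect} if it is one of the following:
\begin{itemize}
\item a path of $\Gamma$ on $k$ teams whose two ends are $\sigma(x)$-terminals;
\item a trip inside $D$, which is required to have exactly $k$ teams if $x\in U$.
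\end{itemize}
Let $K=16q+8(k+1)$.

\begin{lemma}\label{excess}
An itinerary with $f$ imperfect trips has excess at least $f/k-K$ and at most $K(f+1)$.
\end{lemma}
\begin{proof}
Fix a team $x$. Let $h=6$ if $x\in D$, and $h=6+\psi^-(x)$ otherwise. The \emph{nominal weight} of a trip is obtained by charging $h+\psi^{\sigma(x)}(v)$ for a move between home and $v\in U$. This differs from $w$ only for the neighbors of $x$ in $\Gamma$. So the nominal weight of an itinerary exceeds its weight by between $0$ and $16q$.

Give each $v\in U$ the \emph{price} $4+(2h-4)/k$, and each $v\in D$ the price $2w(x,v)/k$. The nominal weight of a perfect trip equals the total price of its teams. We claim that for an imperfect trip it is larger by at least $1/k$.

\textbf{Case 1.} The trip has $j$ teams, all in $U$. Its nominal weight is at least $2h+4(j-1)$, which exceeds the price by $(1-j/k)(2h-4)$. This is at least $8/k$ if $j<k$. If $j=k$, a non-edge or a non-terminal end adds at least $1$.

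\textbf{Case 2.} The trip has $j$ teams, all in $D$. Then $x\in U$ and $j<k$, and the difference is at least $12/k$.

\textbf{Case 3.} The trip has $j\geq1$ teams in $U$ and at least one in $D$. If $x\in D$, we shortcut the dummy teams and apply Case~1 with $j<k$. If $x\in U$, there are at least $j+2$ moves of positive length. The two home moves and one further move between $U$ and $D$ cost at least $6$ each. So the nominal weight is at least $4j+14$, while the price is at most $4j+10j/k+14(k-j)/k\le4j+14-4/k$.

Let $\Phi$ be the total price of the teams other than $x$. A trip has weight at most $8(k+1)$. By the claim, an itinerary with $f$ imperfect trips has weight between $\Phi-16q+f/k$ and $\Phi+8(k+1)f$. Removing $x$ from a $\sigma(x)$-packing of $U$ and a $k$-path packing of $D$ gives an itinerary with $f\le1$. Hence, $\Phi-16q\le\ILB_x\le\Phi+8(k+1)$, and the lemma follows.
\end{proof}

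Given an itinerary of $x$, call a gadget \emph{touched} if one of its private teams is $x$ or lies on an imperfect trip. A trip is \emph{bad} if it is imperfect or visits a private team of a touched gadget. Otherwise, it is \emph{good}. If there are $f$ imperfect trips, the number of bad trips is at most
\begin{equation}\label{bad}
f+k^2(kf+1)\le2k^3(f+1).
\end{equation}

\begin{lemma}\label{canonical}
The trips of $x$ that visit private teams of an untouched gadget form a canonical cover of it in mode $\sigma(x)$. Consequently, every good trip that visits $U$ belongs to such a cover.
\end{lemma}
\begin{proof}
These trips are perfect, so a non-terminal is never at an end. In a closed gadget, $p_{i,1},\dots,p_{i,k-2}$ are non-terminals of degree $2$. Thus, the trip through $p_{i,1}$ is the inner path.

In an open gadget, $p_{i,2},\dots,p_{i,k-1}$ are non-terminals. If $k\ge4$, the trip through $p_{i,2}$ contains the whole arm and continues to the port. It is therefore an outer path, and the remaining teams form the central path.

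If $k=3$, the trip through $p_{i,2}$ is an outer path or has a port team at each end. The private teams left over are $c_1,c_2,c_3$ and possibly some teams $p_{i,1}$. Their trips stay within this set, and each such trip contains $c_2$. So there is only one such trip, and no $p_{i,1}$ is left over.

The last statement holds because a path in $\Gamma$ cannot consist of port teams only.
\end{proof}

\begin{lemma}\label{compute}
An optimal itinerary of every team in $J$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
By Lemma~\ref{excess} and (\ref{bad}), an optimal itinerary has at most $2k^3(kK+1)=O(1)$ bad trips. Enumerate all sets of at most this many disjoint trips. Try to complete each set with canonical covers of gadgets and perfect trips inside $D$. Teams in the same port are interchangeable, and so are dummy teams. Hence, the existence of a completion is decided by counting, and all completions have the same weight. By Lemma~\ref{canonical}, the lightest itinerary found is optimal.
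\end{proof}

\section{The Completeness}\label{completeness}
In this section, $G$ is 3-colorable, and we construct a schedule of weight $\ILB+O(n^{3/2})$.

\subsection{The construction of the schedule}
\begin{lemma}[Super-games]\label{super}
Let $X$ and $Y$ be disjoint sets of teams, each with a $k$-path packing of $d\ge3$ paths. All games between $X$ and $Y$ can be arranged on $2kd$ days so that the no-repeat and at-most-$k$ rules hold, the first and last runs of every team have length $1$, and every team makes all but at most three paths of the other side as trips.
\end{lemma}
\begin{proof}
Write the paths as $x_{i,0}\cdots x_{i,k-1}$ and $y_{i,0}\cdots y_{i,k-1}$, with first indices modulo $d$ and second indices modulo $k$. The games between path $i$ of $X$ and path $i+j$ of $Y$ have \emph{offset} $j$. There are three parts. In each, days are numbered from $0$, and $0\le\alpha,\beta<k$.

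The first and last parts take $2k$ days each and contain the offsets $j=d-2$ and $j=d-1$, respectively. Team $x_{i,\alpha}$ visits $y_{i+j,\alpha+\beta}$ on day $2\beta$ and hosts $y_{i+j,\alpha+\beta-1}$ on day $2\beta+1$. All runs have length $1$, and consecutive opponents differ since $k\ge3$.

The middle part takes $2k(d-2)$ days and follows~\cite{HK}. For $0\le j\le d-3$, team $x_{i,\alpha}$ visits $y_{i+j,\beta}$ on day $2kj+\alpha+\beta$ and hosts it on day $2kj+\alpha+\beta+k$, both modulo $2k(d-2)$. Every team plays once a day, and the two games of a pair are at least $k$ days apart. Viewed cyclically, every team alternates $k$ home games with $k$ away games along a path of the other side. At most one of these paths is cut by the ends of the part.

Team $x_{i,\alpha}$ ends the first part with one home game. It starts the middle part with $\alpha<k$ home games, ends it at home, and starts the last part away. So no run is longer than $k$. The same holds for $Y$ with home and away exchanged.
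\end{proof}

Each labeling of Lemma~\ref{symmetric} selects one gadget at every vertex of $B$ and one port on every edge. A port with $r$ teams is selected by exactly $r$ labelings, and we give one of its teams to each of them. This partitions $U$ into $q$ sets of size $m$. Each set is a union of paths of a $+$-packing, and also a union of paths of a $-$-packing. We pad each set with $M-m$ dummy teams to obtain a \emph{mixed group}. The other dummy teams form two \emph{dummy groups} of size $M$. Within each group, the dummy teams are packed into $k$-paths arbitrarily.

The schedule has three stages.
\begin{enumerate}
\item The $q+2$ groups play a single round-robin of super-games. A mixed group uses its $+$-packing against a dummy group, and its $-$-packing against a mixed group.
\item Each group is divided into $2s$ super-teams of $2s$ paths, using the $-$-packing in mixed groups. These super-teams play a single round-robin of super-games.
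\item The $2ks$ teams of each super-team play any feasible TTP-2 schedule~\cite{TW12}.
\end{enumerate}
This takes $2M(q+1)+4ks(2s-1)+(4ks-2)=2n-2$ days and contains every game once. A team has disjoint sets of opponents in different super-games and in Stage~3, so the no-repeat rule holds. A run crossing a junction has length at most $1+2\le k$. Thus, the schedule is feasible.

\subsection{The quality of the schedule}
\begin{lemma}\label{complete}
If $G$ is 3-colorable, then $\OPT(J)\le\ILB(J)+O(n^{3/2})$.
\end{lemma}
\begin{proof}
Consider an ordinary team or a team of a dummy group. In each of its $q+2s$ super-games, the paths of the other side are perfect trips for it, and it makes all but three of them. It has fewer than $2ks$ away games in Stage~3. So it has $O(s)=O(\sqrt n)$ imperfect trips, and its excess is $O(\sqrt n)$ by Lemma~\ref{excess}. Each of the $q(M-m)=O(\sqrt n)$ padding teams has excess $O(n)$.
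\end{proof}

\section{The Soundness}\label{soundness}
In this section, we fix a feasible schedule of weight at most $(1+\varepsilon)\ILB$, where $\varepsilon=k^{-\kappa}$, and derive a good labeling from it.

A pair $(v,t)$ with $v\in U$ is a \emph{defect} if, on day $t$, team $v$ hosts a team on a bad trip or is in a run shorter than $k$. Let $F$ be the total number of imperfect trips. By Lemma~\ref{excess}, $F\le16k\varepsilon n^2+kKn$. An ordinary team with $f$ imperfect trips makes at most $(n-1)/k+f$ trips. By Lemma~\ref{runs}, at most $2k^2(f+1)$ of its days lie in short runs. Together with (\ref{bad}), this shows that for large $n$ the number of defects is at most
\begin{equation}\label{defects}
3k^4(F+n)\le50k^5\varepsilon n^2.
\end{equation}

An ordinary team is \emph{regular} on an interval of days if the interval lies within the season and the team has no defect in it. On such an interval, the team follows a periodic pattern of $k$ home games and $k$ away games, and all its visitors are on good trips. A \emph{window} is a set of $2k$ consecutive days. A team that is regular on a window hosts exactly $k$ games in it.

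\subsection{The conservation of trips}
By Lemma~\ref{canonical}, a good trip that visits an arm $p_1\cdots p_{k-1}$ runs along the whole arm. Suppose that it plays at $p_1$ on day $t_1$ and at $p_2$ on day $t_2=t_1\pm1$. Define its \emph{inner day} as $t_1-(t_2-t_1)$ and its \emph{outer day} as $t_1+(k-1)(t_2-t_1)$. These days are $k$ apart. An inner path plays at the central path on its inner day, and an outer path plays at the port on its outer day.

A trip may traverse an arm in either direction. The next lemma shows that the directions are nevertheless periodic, so that trips can be counted exactly.

\begin{lemma}\label{arm}
Suppose that the teams of an arm are regular on a window $I$ extended by $3k$ days on each side. Then exactly $k$ good trips along the arm have their inner day in $I$, and exactly $k$ have their outer day in $I$.
\end{lemma}
\begin{proof}
Extend the patterns of $p_1$ and $p_2$ periodically to all integers. Form a graph whose vertices are the pairs $(p_1,t)$ and $(p_2,t)$ in which the team is at home on day $t$. Join $(p_1,t)$ to $(p_2,t\pm1)$. Each component is a path through consecutive days. Its days for $p_1$ advance in steps of $2$, so they lie in one home run. Hence, a component spans at most $k+2$ days.

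A component with a vertex within $k$ days of $I$ lies, with its neighboring days, in the extended window. So the good trips along the arm give a perfect matching of it. Every component is a translate of such a component by a multiple of $2k$, and a path has at most one perfect matching. Therefore, the graph has a unique perfect matching, which is invariant under translation by $2k$.

This matching has $k$ orbits of edges. Each orbit has exactly one edge with inner day in $I$ and exactly one with outer day in $I$. Such edges have $t_1$ within $k$ days of $I$, where the matching coincides with the actual trips.
\end{proof}

A gadget is \emph{active} on day $t$ if a dummy team plays at one of its private teams on that day. Let $\theta=5k^2$.

\begin{lemma}\label{spread}
Let $e=uv$ be an edge of $B$. Suppose that all private teams of gadgets at $u$ and $v$, and all teams in ports of $e$, are regular on $[t-\theta,t+\theta]$. If $(u,a)$ is active on day $t$, then some gadget $(v,a')$, where $a'$ agrees with $a$ on $e$, is active on a day in $[t-\theta,t+\theta]$.
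\end{lemma}
\begin{proof}
We consider only good trips. First, we show that every arm of $(u,a)$ carries a trip of a dummy team whose outer day is within $3k^2$ days of $t$.

\textbf{Case 1.} $u\in V^+$. Here dummy teams use the central and outer paths, and ordinary teams use the inner paths. Consider a window $I$ within $6k$ days of $t$. The number of central trips playing at $c_i$ in $I$ equals the number of dummy trips along arm $i$ with inner day in $I$. Indeed, both numbers equal $k$ minus the number of ordinary trips along arm $i$ with inner day in $I$. For the first this holds because $c_i$ hosts $k$ games in $I$, and for the second by Lemma~\ref{arm}.

The dummy team present on day $t$ is on a central trip, or on an arm with inner day within $k$ days of $t$. In both cases, some central trip plays a game within $3k$ days of $t$. This trip plays at every $c_j$ within $4k$ days of $t$. So every arm carries a dummy trip with inner day within $6k$ days of $t$, and hence with outer day within $7k\le3k^2$ days of $t$.

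\textbf{Case 2.} $u\in V^-$. Here dummy teams use the inner paths, so some $c_i$ hosts a dummy team within $k$ days of $t$. Every visitor of the central path is a dummy team or is on a central trip.

Suppose that $c_i$ hosts a dummy team on day $t'$, and let $j=i\pm1$. Choose the home run $[t^*,t^*+k-1]$ of $c_j$ such that the window $I=[t^*-1,t^*+2k-2]$ contains $t'$. If all $k$ visitors in this run were on central trips, they would play at $c_i$ on $k$ days of $I$ other than $t'$. Then $c_i$ would host $k+1$ games in $I$, a contradiction. So $c_j$ hosts a dummy team within $2k$ days of $t'$. Repeating this at most $k-1$ times, every $c_j$ hosts a dummy team within $2k^2-k$ days of $t$. The outer day of its trip is within $2k^2$ days of $t$.

\medskip
Now take such a dummy trip on the arm that belongs to $e$, and a window $I$ containing its outer day. Let $Z$ be the port of this arm, and let $r=|Z|$. Count the dummy trips with outer day in $I$ along the arms adjacent to $Z$. Let $N^+$ be their number on the $r$ arms from $V^+$, and $N^-$ their number on the $r$ arms from $V^-$.

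The teams of $Z$ host $rk$ games in $I$. Their visitors are exactly the dummy teams on the arms from $V^+$ and the ordinary teams on the arms from $V^-$ whose outer days lie in $I$. By Lemma~\ref{arm}, the arms from $V^-$ carry $rk$ trips with outer day in $I$. Thus,
\[
rk=N^++(rk-N^-),\qquad\text{that is,}\qquad N^+=N^-.
\]
One of the two numbers is positive, so both are. Hence, a gadget $(v,a')$ adjacent to $Z$ is active within $3k^2+2k$ days of $t$, and $a'$ agrees with $a$. We have used regularity only within $3k^2+5k\le\theta$ days of $t$.
\end{proof}

\subsection{The construction of the labeling}
A label $a$ is \emph{active at a node} $y$ of $H$ on a given day if $(y^+,a)$ or $(y^-,a)$ is active on that day. A team \emph{belongs} to $y$ if it is a private team of a gadget at $y^\pm$, or lies in a port of an edge at $y^\pm$. Each team belongs to at most two nodes. Every edge of $H$ at $y$ has a copy at $y^+$ and a copy at $y^-$, so Lemma~\ref{spread} can be applied along walks in $H$.

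\begin{lemma}\label{sound}
For suitable absolute constants $C$ and $\kappa$, if $G$ is far and sufficiently large, then $\OPT(J)>(1+k^{-\kappa})\ILB(J)$.
\end{lemma}
\begin{proof}
Suppose not, and take a schedule as above. In this proof, all hidden constants are absolute. Put
\[
j_0=\lceil\log_{1+\eta}(q+2)\rceil,\qquad \rho=(2d_0+1)j_0+7\tau+1,\qquad T=\rho\theta,\qquad \lambda=45k^2(2T+1).
\]
Then $\rho=O(\tau)$ and $\lambda=O(k^4\tau)$. We fix $C$ so large that $2^{-\gamma\tau}<1/(16\lambda)$ for all $k\ge3$. After this, $q$, $3^\rho$ and $T$ are all at most $k^{O(1)}$.

\textbf{Choosing a day.} For a root $y\in L$ and a day $t$, call $(y,t)$ \emph{spoiled} if some team belonging to a node within distance $\rho$ of $y$ is not regular on $[t-T,t+T]$. By (\ref{defects}), the number of spoiled pairs is at most
\[
50k^5\varepsilon n^2\cdot2\cdot3^{\rho+1}(2T+1)+2T|L|.
\]
We have $n\le2(q+2)m\le k^{O(1)}|L|$. So, for a suitable absolute $\kappa$ and large $n$, at most $n|L|/(q+2)$ pairs are spoiled.

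A fixed private team belonging to $y$ hosts all dummy teams, on $|D|\ge2n/(q+2)$ different days. Hence, there are at least $n|L|/(q+2)$ unspoiled pairs $(y,t)$ such that some label is active at $y$ on day $t$. There are fewer than $2n$ days. So there is a day $t_0$ that forms such a pair with every root in a set $A\subseteq L$ of size at least $|L|/(2(q+2))$.

\textbf{Spreading the labels.} Let $L'$ be the set of roots within $j_0$ expander edges of $A$. By expansion, $|L'|\ge|L|/2$. For each $y\in L'$, fix a walk in $H$ of length at most $(2d_0+1)j_0$ from a root in $A$ to $y$. Applying Lemma~\ref{spread} along it gives a label $a(y)$ that is active at $y$ on some day.

For each constraint edge $yz$ with $y\in L'$, continue the walk down $Q_y$ and across this edge. We obtain a label $a(y,z)$ that agrees with $a(y)$. Then continue to each node of $Q_z$. All these walks have length at most $\rho$ and start from unspoiled pairs, so Lemma~\ref{spread} applies at every step. Since tree edges carry identity maps, $a(y,z)$ is active at every node of $Q_z$ on some day in $[t_0-T,t_0+T]$.

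\textbf{Counting the labels.} For $z\in R$, let $\Lambda(z)$ be the set of labels $a(y,z)$. A dummy team activates at most one label at one node per day, and $Q_z$ has at least $5^\tau$ nodes. Therefore,
\[
5^\tau\sum_{z\in R}|\Lambda(z)|\le|D|(2T+1)\le45k^2\mu(2T+1)=5^\tau\lambda|R|.
\]
At most a quarter of the vertices of $R$ have $|\Lambda(z)|>4\lambda$. So at least $\mu/4$ constraint edges $yz$ have $y\in L'$ and $|\Lambda(z)|\le4\lambda$. Label each $y\in L'$ with $a(y)$, each $z$ with a uniformly random member of $\Lambda(z)$ if there is one, and the other vertices arbitrarily. The expected number of satisfied constraint edges is at least $\mu/(16\lambda)>2^{-\gamma\tau}\mu$. This contradicts Lemma~\ref{pcp}.
\end{proof}

Since $\ILB(J)=\Theta(n^2)$, Theorem~\ref{main} follows from Lemmas~\ref{pcp}, \ref{compute}, \ref{complete} and~\ref{sound}.

\section{The Gap of the Independent Lower Bound}\label{gapsec}
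A disjoint union of copies of $K_6$ is far, since every 3-coloring of $K_6$ has at least $3$ monochromatic edges out of $15$. So Lemma~\ref{sound} gives arbitrarily large instances with gap $1+k^{-\kappa}$ for each $k\ge3$. To prove Theorem~\ref{gap}, it remains to find a gap independent of $k$ for all large $k$.

Let $N$ be a sufficiently large even square, and let $k\ge4N^2$. We prove a gap of $1+N^{-2}$. Put $b=4\lfloor k/(4N)\rfloor$, so $Nb\le k\le(N+1)b$. Let $g$ be a multiple of $N$ that is sufficiently large in terms of $N$ and $k$. In this section, all hidden constants are absolute.

\subsection{The construction of the instance}
With probability tending to $1$, a random 4-regular graph is the union of two Hamiltonian cycles~\cite{KW}, and has at least $\eta_0|A|$ edges leaving each set $A$ of at most half its vertices, for an absolute $\eta_0>0$~\cite{Bol}. Fix such a graph on $g$ vertices, which we call \emph{cells}. Let $f$ be a real function on the cells with mean $\bar f$. Applying the expansion to the level sets of $f$ above and below a median gives
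\begin{equation}\label{poincare}
\sum_z|f(z)-\bar f|\le\frac{2}{\eta_0}\sum_{\text{edges }yz}|f(y)-f(z)|.
\end{equation}

Cut the first cycle into directed paths of $N$ cells, called \emph{rows}, and the second into directed paths of $N$ cells, called \emph{columns}. Both are called \emph{lines}. A cell is \emph{interior} if it is neither first nor last in its row or its column. All but at most $4g/N$ cells are interior. We assign the \emph{type} row to half of the cells and their teams, and the type column to the others.

A cell $z$ has four \emph{sites} $z^1,z^2,z^3,z^4$, each holding $b/4$ teams at mutual distance zero. Thus, $n=bg$. A row crosses $z$ in the order $z^1z^2z^3z^4$, and a column crosses it in the order $z^2z^1z^4z^3$. This makes each line a sequence of sites. Its first and last sites are its \emph{end sites}, and its steps between cells are \emph{links}. The distances between different sites are as follows:
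\begin{itemize}
\item $w(z^1,z^2)=w(z^3,z^4)=5$ and $w(z^2,z^3)=w(z^4,z^1)=6$;
\item each link has length $7$;
\item a site of an interior cell is at distance $8$ from the end sites of all lines of the type of that cell;
\item all other distances are $9$.
\end{itemize}
These values lie in $[5,10]$, so the triangle inequality holds. A \emph{line trip} visits all $Nb$ teams of a line, site by site, in either direction. By following the rows, every team has $\ILB_x\le23g+11g/N\le34g$. By following the lines of its own type, a team in an interior cell has $\ILB_x\le23g+9g/N$.

\begin{lemma}\label{lines}
If a team $x$ in an interior cell has excess $\Delta_x$, then all but $2\Delta_x+O(g/N^2)$ of its trips are line trips of its type.
\end{lemma}
\begin{proof}
Shortcut the teams in the cell of $x$ and in the four neighboring cells. This affects at most $5b$ trips. Afterwards, every home move costs at least $8$. Let $j$ be the number of remaining trips, and let $j'$ of them not be line trips of the type of $x$.

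A \emph{pass} is a maximal part of a trip inside one cell. Let a remaining cell $z$ have $p_z$ passes of total length $\ell_z$. The weight of the shortened itinerary is at least
\[
\sum_z(\ell_z+7p_z)+9j,
\]
plus $1$ for each move between cells that is not a link, and plus $1$ for each home move of length $9$. If $p_z=1$, then $\ell_z+7p_z\ge23$, with equality only for the row order, the column order and their reversals. If $p_z\ge2$, then $\ell_z\ge5(4-p_z)$, and so $\ell_z+7p_z\ge23+p_z/2$.

Consider a trip with neither kind of extra move, all of whose cells contribute exactly $23$. It starts at an end site of a line of the type of $x$, and is forced to follow that line to its other end. Hence, the weight is at least $23(g-5)+9j+j'/2$. Moreover, $j\ge b(g-5)/k\ge(g-5)/(N+1)$. Comparing with $\ILB_x\le23g+9g/N$ gives $j'\le2\Delta_x+18g/N^2+O(1)$. The lemma follows since $g$ is large.
\end{proof}

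\subsection{The quality of any schedule}
\begin{lemma}\label{large}
If $N$ is a sufficiently large absolute constant, then this instance has $\OPT>(1+N^{-2})\ILB$.
\end{lemma}
\begin{proof}
Suppose that a schedule has weight at most $(1+N^{-2})\ILB$. The total excess is at most $34gn/N^2$. By Lemma~\ref{lines}, the teams in interior cells make $O(ng/N^2)=O(n^2/(kN))$ trips in total that are not line trips of their types. Each team makes at most $g/N\le(1+1/N)n/k$ line trips of its type. Only $O(n/N)$ teams are outside interior cells. Using Lemma~\ref{runs}, we obtain three facts.
\begin{enumerate}
\item[(a)] In all but $O(n^2/N)$ games, the visitor is on a line trip of its own type.
\item[(b)] For all but $O(n^2/N)$ pairs $(x,t)$, team $x$ is at home on exactly one of the days $t$ and $t+k$.
\item[(c)] The teams in interior cells have $O(n^2/k)$ runs in total.
\end{enumerate}

Put $\omega=b\sqrt N$. Choose a cell $z$ and a day $1\le t\le2n-1-k-\omega$ independently and uniformly at random. Let $\alpha$ be the number of games played in $z$ during $[t,t+\omega)$ by visitors on row trips, divided by $b\omega$. Define $\beta$ in the same way for column trips. Let $\alpha'$ and $\beta'$ be the same quantities with $t+k$ in place of $t$. All four lie in $[0,1]$. A bar denotes the mean over $z$ for fixed $t$, and $f\approx f'$ means $\mathbb E|f-f'|=O(N^{-1/2})$.

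There are $n/2$ games on each day and $n/2$ teams of each type. So (a) and (b) give
\begin{equation}\label{sums}
\alpha+\beta+\alpha'+\beta'\approx1,\qquad \bar\alpha+\bar\beta\approx\tfrac12,\qquad \bar\alpha+\bar\alpha'\approx\tfrac12.
\end{equation}

Choose a random team $v$ in $z$. By (b) and (c), with probability $1-O(N^{-1/2})$, the status of $v$ is constant on $[t-b,t+\omega+b)$, is constant on the translate of this interval by $k$, and differs between the two. Then $v$ is away throughout one of them. A line trip that plays in $z$ also plays at $v$ within $b$ days. Hence,
\begin{equation}\label{min}
\min\{\alpha+\beta,\ \alpha'+\beta'\}\approx0.
\end{equation}

A row trip plays $b$ games in each of two consecutive cells of its row, within $2b$ consecutive days. It contributes equally to the two cells unless these days cross an end of $[t,t+\omega)$. In that case, it contributes only games on the first or last $2b$ days of the interval. So $\alpha$ changes by at most $4b/\omega=4N^{-1/2}$ along each edge of a row. The same holds for $\alpha'$, and for $\beta$ and $\beta'$ along columns. Only $2g/N$ edges lie on no line. Thus, (\ref{poincare}) gives the following rule for bounded functions $f$ and $f'$:
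\begin{quote}
If $f$ changes by $O(N^{-1/2})$ along each row edge, $f'$ changes by $O(N^{-1/2})$ along each column edge, and $f\approx f'$, then $f\approx\bar f$.
\end{quote}

First, apply the rule to $f=\alpha+\alpha'$ and $f'=1-\beta-\beta'$. By (\ref{sums}), we get $\alpha+\alpha'\approx\frac12\approx\beta+\beta'$, and so $\alpha-\beta\approx\beta'-\alpha'$. Since $|\alpha-\beta|\le\alpha+\beta$ and $|\beta'-\alpha'|\le\alpha'+\beta'$, (\ref{min}) implies $\alpha\approx\beta$.

Next, apply the rule to $f=\alpha$ and $f'=\beta$. We get $\alpha\approx\bar\alpha$, and then $\beta\approx\bar\beta$. By (\ref{sums}), both $\alpha+\beta\approx\frac12$ and $\alpha'+\beta'\approx\frac12$. For large $N$, this contradicts (\ref{min}).
\end{proof}

Theorem~\ref{gap} follows with $\delta=\min\{N^{-2},(4N^2)^{-\kappa}\}$, using Lemma~\ref{large} for $k\ge4N^2$ and Lemma~\ref{sound} for $3\le k<4N^2$.

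\section{Conclusion}
We showed that, for every fixed $k\ge3$, TTP-$k$ remains hard to approximate after all its routing problems have been solved, and that the Independent Lower Bound is not asymptotically tight. Both statements concern general metrics. Our constants are very small, and we did not optimize them.

In the other direction, the construction of Yamaguchi \emph{et al.}~\cite{YIMM}, applied to an optimal Hamiltonian cycle, gives $\OPT\le(2-1/k+O(k/n))\ILB$. The worst-case ratio between these bounds is unknown, even for $k=3$. We also do not know whether the factor $1+k^{-\kappa}$ in Theorem~\ref{main} can be replaced with a factor independent of $k$, as in Theorem~\ref{gap}.

\begin{thebibliography}{99}\small
\bibitem{BCC} S.~Bendayan, J.~Cheriyan, and K.~K.~H. Cheung. Unconstrained traveling tournament problem is APX-complete. \emph{Oper. Res. Lett.}, 51, 2023.
\bibitem{Bhatt} R.~Bhattacharyya. Complexity of the unconstrained traveling tournament problem. \emph{Oper. Res. Lett.}, 44, 2016.
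\bibitem{Bol} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9, 1988.
\bibitem{Chatterjee} D.~Chatterjee. Complexity of traveling tournament problem with trip length more than three. arXiv:2110.02300, 2021.
\bibitem{CKN} J.~Chuzhoy, D.~H.~K. Kim, and R.~Nimavat. Almost polynomial hardness of node-disjoint paths in grids. arXiv:1711.01980, 2017.
\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54, 2007.
\bibitem{ENT01} K.~Easton, G.~Nemhauser, and M.~Trick. The traveling tournament problem: description and benchmarks. In \emph{CP}, 2001.
\bibitem{ENT03} K.~Easton, G.~Nemhauser, and M.~Trick. Solving the travelling tournament problem: a combined integer programming and constraint programming approach. In \emph{PATAT IV}, 2003.
\bibitem{FHKS} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.}, 32, 2002.
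\bibitem{HK} R.~Hoshino and K.~Kawarabayashi. An approximation algorithm for the bipartite traveling tournament problem. \emph{Math. Oper. Res.}, 38, 2013.
\bibitem{Imahori} S.~Imahori. A $1+O(1/N)$ approximation algorithm for TTP(2). arXiv:2108.08444, 2021.
\bibitem{KW} J.~H. Kim and N.~C. Wormald. Random matchings which induce Hamilton cycles, and Hamilton decompositions of random regular graphs. \emph{J. Combin. Theory Ser. B}, 81, 2001.
\bibitem{KH} D.~G. Kirkpatrick and P.~Hell. On the complexity of general graph factor problems. \emph{SIAM J. Comput.}, 12, 1983.
\bibitem{PS} C.~H. Papadimitriou and K.~Steiglitz. Some examples of difficult traveling salesman problems. \emph{Oper. Res.}, 26, 1978.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem{TW11} C.~Thielen and S.~Westphal. Complexity of the traveling tournament problem. \emph{Theoret. Comput. Sci.}, 412, 2011.
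\bibitem{TW12} C.~Thielen and S.~Westphal. Approximation algorithms for TTP(2). \emph{Math. Methods Oper. Res.}, 76, 2012.
\bibitem{survey} D.~Van Bulck, F.~Yang, D.~Goossens, and M.~Trick. The traveling tournament problem: an overview. arXiv:2609.03612, 2026.
\bibitem{YIMM} D.~Yamaguchi, S.~Imahori, R.~Miyashiro, and T.~Matsui. An improved approximation algorithm for the traveling tournament problem. \emph{Algorithmica}, 61, 2011.
\bibitem{ZX} J.~Zhao and M.~Xiao. The APX-hardness of the traveling tournament problem. arXiv:2308.14124, 2023.
\bibitem{ZX2} J.~Zhao and M.~Xiao. Practical algorithms with guaranteed approximation ratio for TTP with maximum tour length two. arXiv:2212.12240.
\end{thebibliography}

\end{document}
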